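# Sharp multivariate Jackson-type inequalities for sigmoidal networks with a given number of neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform approximation on $[0,1]^d$ by networks with $n$ hidden units in at most $L$ layers. Each unit applies a bounded sigmoidal function $\sigma$ or the identity, and the weights are unrestricted. If $\sigma$ is continuous and non-constant on some open interval, we prove Jackson-type inequalities of every order at the scale $(n^2L\log(2n/L))^{-1/d}$ for $L_0\le L\le n$, where $L_0$ is a constant. In particular, $n$ units approximate every continuous $f$ within $C\omega(f,n^{-3/d})$ when the depth is free. Identity units are unnecessary for the logistic function. The scale is optimal throughout this range of depths if $\sigma$ is piecewise linear, and $n^{-3/d}$ is optimal if $\sigma$ is piecewise rational.

**Keywords:** Neural networks; Jackson-type inequality; Sigmoidal function; Number of neurons; VC dimension

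## 1. Introduction

A feed-forward neural network (FNN) with $\ell$ hidden layers is a map

$$\mathcal N=A_{\ell+1}\circ S_\ell\circ A_\ell\circ\cdots\circ S_1\circ A_1, \tag{1.1}$$

where the $A_i$ are affine and $S_i:\mathbf R^{n_i}\to\mathbf R^{n_i}$ acts coordinatewise. In this paper each coordinate, or *unit*, applies either a fixed activation function $\sigma$ or the identity. The *depth* is $\ell$, and the *size* is $n_1+\dots+n_\ell$, with units of both kinds counted. The function $\sigma$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

The density of FNNs among continuous functions is classical [1,2]. The complexity problem asks for the number of neurons that a given accuracy requires, and a Jackson-type inequality bounds that number through a modulus of smoothness. Chen [3] obtained such an inequality in one variable for every bounded sigmoidal function. Lin, Rong and Xu [4] extended it to $d$ variables. They fed a partition-based distance into $n$ sigmoidal neurons and proved the error bound

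$$C\omega(f,n^{-1/d}). \tag{1.2}$$

The same scale has since been reached on smoothness classes by one hidden layer of Heaviside or ReLU$^k$ neurons [5,6].

More layers are known to double the exponent. Yarotsky [7] obtained the scale $n^{-2/d}$ with narrow ReLU networks. For ReLU networks of width $N$ and depth $L$, Shen, Yang and Zhang [8] obtained $(N^2L^2\log N)^{-1/d}$, and Nagler [9] recently extended this to every Hölder smoothness, with bounded weights. Such results transfer to many other activations [10]. Heaviside networks with identity units were treated, up to logarithms, in [11]. With $n=NL$ neurons, none of these bounds improves on the scale $(n^2\log n)^{-1/d}$, and we know of no published bound that does for the usual activations.

We show that the exponent in (1.2) can be tripled. Suppose that the bounded sigmoidal function $\sigma$ satisfies

**(C)** $\sigma$ is continuous and non-constant on some open interval.

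For size $n$ and depth $L$, with $L_0\le L\le n$, we establish Jackson-type inequalities of every order at the scale

$$h_{n,L}:=\bigl(n^2L\log(2n/L)\bigr)^{-1/d}. \tag{1.3}$$

Compared with [8,9] at the same size and depth, this gains a factor $L$ inside the bracket. For $L=n$ it gives $C\omega(f,n^{-3/d})$. We prove matching lower bounds at every depth for piecewise linear $\sigma$, and at $L=n$ for piecewise rational $\sigma$.

The construction joins two wide layers to many narrow ones, and both parts have predecessors. Two layers of $O(n)$ ReLU neurons can store $n^2$ numbers [12]. Extraction of digits from a weight goes back to [13–15] and underlies [7–9]. Here the two parts are given different widths, and extraction is carried out under (C) alone, without a derivative or a linear piece. For the lower bound, the VC dimension estimates of [15] give $O(n^2\min\{L\log n,n\})$, which we sharpen to $O(n^2L\log(2n/L))$.

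The gain concerns the number of neurons. Our networks have $O(n^2)$ weights of unrestricted size and precision, and we do not improve the rate of [7] in terms of the number of weights.

Section 2 builds the components of the networks. Section 3 contains the Jackson-type inequalities and their optimality. Section 4 gives two worked examples, and Section 5 concludes.

## 2. Construction of neural networks

Let $\mathbf I^d=[0,1]^d$ and $[n]=\{0,\dots,n-1\}$, and let $H$ be the indicator function of $[0,\infty)$. In this section $\sigma$ is bounded and sigmoidal, and $n\ge4$. Our networks have four parts:

- The first locates the input in a grid.
- The second selects one of $n^2$ stored real numbers.
- The third reads from that number a local description of the target function.
- The last evaluates the description and corrects the errors made near grid boundaries.

The following notion lets us combine them without further assumptions on $\sigma$.

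**Definition.** Let $X\subset\mathbf R^k$. A map $F:X\to\mathbf R^l$ is *$(n,L)$-computable* if, for every $\varepsilon>0$, there are $\delta>0$ and a network $\mathcal N$ of size at most $n$ and depth at most $L$ such that
$$|\mathcal N(y)-F(x)|\le\varepsilon\qquad(x\in X,\ y\in\mathbf R^k,\ |y-x|\le\delta).$$

Affine maps are $(0,0)$-computable. Sizes and depths add under composition: choose the outer network first, and use its $\delta$ as the accuracy of the inner one. Carrying a variable past a layer costs one identity unit. Thus a procedure that keeps a bounded number of variables can be costed step by step, with $O(1)$ extra units per layer.

A step function of one variable with $k$ jump points $t_i$, possibly vector-valued, is $(k,1)$-computable on any set at positive distance from these points. To see this, express it through the functions $H(t-t_i)$ and replace them by $\sigma(\lambda(t-t_i))$ with $\lambda$ large. In particular,

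$$\text{every map }[n]\to\mathbf R^l\text{ is }(n,1)\text{-computable.} \tag{2.1}$$

**Lemma 1.** *For each positive integer $D$ there is $C=C(D)$ such that the following maps are $(Cn,C)$-computable:*

1. *$\lfloor t\rfloor$ on $\{|t|\le n^D:\operatorname{dist}(t,\mathbf Z)\ge\gamma\}$, for any $\gamma>0$;*
2. *the quotient and remainder of an integer $k$, $|k|\le n^D$, on division by a fixed positive integer $q$;*
3. *the product of two integers of modulus at most $n^D$.*

**Proof.** For the first map, an integer shift and an increase of $D$ allow us to assume $0<t<n^D$. For $i=D-1,\dots,0$, compute $a_i=\lfloor t/n^i\rfloor\in[n]$ and replace $t$ by $t-a_in^i$. Each step uses a step function with fewer than $n$ jumps, all at integers, and preserves $\operatorname{dist}(t,\mathbf Z)$. The result is $\sum a_in^i$.

For the second, the quotient is $\lfloor(k+\frac12)/q\rfloor$, and the remainder is affine in $k$ and the quotient.

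For the third, shifting the factors changes the product by an affine function, so assume that they are nonnegative. In base $q=\lfloor\sqrt n\rfloor$ they have a bounded number of digits. Their product is a fixed linear combination of products $aa'$ of digits. Each $aa'$ is a function of $aq+a'\in[n]$, so (2.1) applies. ∎

The function $L\mapsto L\log(2n/L)$ is concave and has maximum $2n/e$. Checking $L=1$ and $L=n$ gives

$$\log(2n)\le L\log(2n/L)\le n\qquad(1\le L\le n). \tag{2.2}$$

The next lemma is the core of the construction. Its case $L=1$ is a version of the classical synthesis bound for threshold circuits [16].

**Lemma 2.** *Let $1\le L\le n$, and let $A$ be a positive integer with*
$$A\le\frac{n^2L\log(2n/L)}{2\log(2n)}.$$
*Assume that (C) holds or that $L=1$. Then every $G:[A]\to\mathbf Z\cap[-n^D,n^D]$ is $(Cn,CL)$-computable, with $C=C(D)$.*

**Proof.** After shifting $G$ and treating its base-$n$ digits one at a time, we may assume that its values lie in $[n]$. We extend $G$ by zero when needed.

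*Case 1: (C) holds.* Choose $\alpha<\beta$ inside the interval of continuity with $\sigma(\alpha)\ne\sigma(\beta)$, and put
$$\rho(t)=\frac{\sigma(\alpha+(\beta-\alpha)t)-\sigma(\alpha)}{\sigma(\beta)-\sigma(\alpha)}.$$
Then $\rho$ is $(1,1)$-computable on $[0,1]$, and $\rho([0,1])\supset[0,1]$. Set
$$w=\lceil2n/L\rceil,\qquad b=\lceil\log(2n)/\log w\rceil,\qquad P=\lceil L/b\rceil.$$
We have $2\le w\le2n$, $w^b\ge n$ and $b\le2\log(2n)/\log w$. Also $b\le L$ by (2.2). Hence $Pb\le2L$ and $A\le n^2P\le n^3$.

On $Z=\bigcup_{a\in[w]}[2a,2a+1]$ define
$$a(z)=\lfloor z/2\rfloor,\qquad T(z)=2w\,\rho\bigl(z-2a(z)\bigr). \tag{2.3}$$
The image under $T$ of each interval $[2a,2a+1]$ contains $Z$. Given any digits $a_0,\dots,a_{Pb-1}\in[w]$, we can therefore choose preimages backwards and find $z$ with
$$T^t(z)\in[2a_t,2a_t+1]\qquad(0\le t<Pb).$$
This is the usual itinerary argument of one-dimensional dynamics. For $i,j\in[n]$, choose in this way a number $z_{ij}$ whose digits satisfy
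$$\sum_{t'\in[b]}a_{vb+t'}\,w^{t'}=G(i+nj+n^2v)\qquad(v\in[P]). \tag{2.4}$$

Given the argument $i+nj+n^2v$, Lemma 1 computes $i$, $j$ and $v$. We next select $z_{ij}$. By the intermediate value theorem, there are $\tau_{ij}\in[\alpha,\beta]$ with
$$z_{ij}=2w\,\frac{\sigma(\tau_{ij})-\sigma(\alpha)}{\sigma(\beta)-\sigma(\alpha)}.$$
By (2.1), the pair of coordinate vectors $(e_i,e_j)\in\mathbf R^{2n}$ is $(2n,1)$-computable. Follow this by the layer
$$(\xi,\zeta)\longmapsto\sum_{j'\in[n]}\sigma\Bigl(\sum_{i'\in[n]}\tau_{i'j'}\xi_{i'}-\lambda(1-\zeta_{j'})\Bigr).$$
At $(e_i,e_j)$, unit $j$ has argument $\tau_{ij}$, which is a point of continuity of $\sigma$. All other arguments are at most $\beta-\lambda$. Choosing first $\lambda$ large and then $\delta$ small shows that $(e_i,e_j)\mapsto\sigma(\tau_{ij})$ is $(n,1)$-computable. Thus $(i,j)\mapsto z_{ij}$ is $(3n,2)$-computable.

It remains to read the digits. Keep three variables $(z,v,g)$, starting from $(z_{ij},v,0)$. For $t=0,\dots,Pb-1$, write $t=v'b+t'$ with $t'\in[b]$, and perform
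$$a\leftarrow a(z),\qquad e\leftarrow\mathbf 1_{\{v=v'\}},\qquad g\leftarrow g+w^{t'}\max\{a-w(1-e),0\},\qquad z\leftarrow2w\rho(z-2a).$$
On $Z$, the function $a(z)$ agrees with a step function whose $w-1$ jumps lie in the gaps of $Z$. The indicator needs two jumps. The maximum equals $ae$ and is a function of an integer in $[-w,w)$. Each round is therefore $(Cw,C)$-computable.

By (2.4), the final value of $g$ is $G(i+nj+n^2v)$. There are at most $2L$ rounds, and $wL\le3n$. This proves the claim.

*Case 2: $L=1$.* Now $A\le n(n-1)$. Hall's theorem [17] states that any function $\mathbf Z_n\to\mathbf Z_n$ whose values sum to zero is a difference of two permutations. Using the value at $j=n-1$ to make the sum vanish, we obtain permutations $\pi_i,\pi_i'$ of $[n]$ with
$$G(i+nj)\equiv\pi_i(j)-\pi_i'(j)\pmod n\qquad(i\in[n],\ j\in[n-1]).$$
By (2.1), the vector $(\pi_i^{-1}(v))_{v\in[n]}$ is an $(n,1)$-computable function of $i$. A further layer of $2n$ units gives
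$$\pi_i(j)=\sum_{v\in[n]}v\,\mathbf 1_{\{\pi_i^{-1}(v)-j=0\}}.$$
Treat $\pi_i'$ in the same way, and use Lemma 1 for the divisions by $n$. ∎

## 3. Main results

For $f\in C(\mathbf I^d)$, the modulus of smoothness of order $r$ is
$$\omega_r(f,t)=\sup\Bigl\{\Bigl|\sum_{j=0}^r(-1)^j\binom rjf(x+ju)\Bigr|:\ |u|\le t,\ \ x,\,x+ru\in\mathbf I^d\Bigr\}.$$
We write $\omega=\omega_1$ and use the standard inequality $\omega_r(f,\lambda t)\le(1+\lambda)^r\omega_r(f,t)$. Let $\Phi^\sigma_{n,L}$ be the set of real-valued networks (1.1) on $\mathbf R^d$ of size at most $n$ and depth at most $L$. Put
$$E_{n,L}(f)=\inf_{\mathcal N\in\Phi^\sigma_{n,L}}\|f-\mathcal N\|,$$
where $\|\cdot\|$ is the supremum norm on $\mathbf I^d$. We also write $\|\sigma\|=\sup_{\mathbf R}|\sigma|$.

**Theorem 1.** *Let $d,r\ge1$, and let $\sigma$ be bounded and sigmoidal. There are constants $C$ and $L_0$, depending only on $d$, $r$ and $\|\sigma\|$, such that the following hold for all $f\in C(\mathbf I^d)$ and $L_0\le L\le n$.*

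*(a) If $\sigma$ satisfies (C), then*
$$E_{n,L}(f)\le C\bigl(\omega_r(f,h_{n,L})+h_{n,L}^r\|f\|\bigr). \tag{3.1}$$

*(b) Without (C), inequality (3.1) holds with $h_{n,1}=(n^2\log 2n)^{-1/d}$ in place of $h_{n,L}$.*

*For $r=1$ the term containing $\|f\|$ can be omitted. In particular, under (C),*
$$E_{n,n}(f)\le C\omega\bigl(f,n^{-3/d}\bigr). \tag{3.2}$$

The proof codes each local polynomial relative to its neighbour, as in Kolmogorov and Tikhomirov [18], along the ordering of cubes used in [4]. Tabulating all patterns on small blocks is an idea used in [19]. Shifted grids come from [20], and the last step is a self-correcting quantizer in the spirit of [21].

**Proof.** By homogeneity assume $\|f\|=1$. Let $n$ exceed a sufficiently large constant, and let $1\le L\le n$, with $L=1$ if (C) fails. Put $h=h_{n,L}$. We first prove
$$E_{C_0n,\,C_0L}(f)\le C\bigl(\omega_r(f,h)+h^r\bigr) \tag{3.3}$$
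for a constant integer $C_0$.

*Step 1: local polynomials.* For an integer $N\ge2$, to be chosen in Step 2, set
$$\varepsilon=\omega_r(f,1/N)+N^{-r},\qquad g(y)=f(y/N)/\varepsilon\quad(y\in[0,N]^d).$$
Then $|g|\le N^r$, and the $r$th differences of $g$ with steps of length at most $1$ are bounded by $1$. For $\nu\in[N]^d$ let
$$J_\nu=\nu+[0,1]^d,\qquad J_\nu^*=(\nu+[-1,2]^d)\cap[0,N]^d.$$

Whitney's inequality [22] states that, on a convex body, the uniform distance from a continuous function to the polynomials of total degree less than $r$ is at most $C(d,r)$ times the supremum of its $r$th differences there. Apply it on $J_\nu^*$, and round the coefficients in powers of $y-\nu$. This gives polynomials $p_\nu$ of degree less than $r$, with integer coefficients, such that
$$|g-p_\nu|\le C_1\quad\text{on }J_\nu^*,\qquad C_1=C_1(d,r). \tag{3.4}$$

If $|\nu-\nu'|=1$, then $(p_{\nu'}-p_\nu)(\nu+\cdot)$ has integer coefficients and is bounded by $2C_1$ on $[0,1]^d$. The number of such polynomials of degree less than $r$ is a finite constant $B=B(d,r)$, independent of $N$.

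*Step 2: blocks.* Let $m$ be the largest integer with $(2B)^{m^d}\le n$, and put
$$K=\bigl\lfloor h^{-1}(2\log 2n)^{-1/d}\bigr\rfloor,\qquad N=Km.$$
Since $c\log n\le m^d\le2\log2n$, we have $c/h\le N\le1/h\le n^3$. Hence
$$n^{-3r}\le\varepsilon\le C\bigl(\omega_r(f,h)+h^r\bigr). \tag{3.5}$$

Write $\nu=m\mu+\iota$ with $\mu\in[K]^d$ and $\iota\in[m]^d$. Define the *type* of the block $\mu$ to be the family of polynomials
$$\bigl((p_{m\mu+\iota}-p_{m\mu})(m\mu+\cdot)\bigr)_{\iota\in[m]^d}.$$
Traverse $[m]^d$ from $0$ along a path that visits each point once by steps of length one. By Step 1, each member of the family leaves at most $B$ possibilities for the next. So there are at most $B^{m^d}$ types, which we number from $0$. As $m^dB^{m^d}\le n$, the type number and $\iota$ can be encoded together, by an affine map, as one element of $[n]$.

*Step 3: evaluation on a grid.* Put $Q=N^r$. For $k\in[NQ]^d$ define
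$$F(k)=\varepsilon\,p_\nu(k/Q),\qquad\nu=\lfloor k/Q\rfloor,$$
where the floor is taken coordinatewise. We claim that $F$ is $(Cn,CL)$-computable. By (3.4) and the equivalence of norms on polynomials of degree less than $r$, all integers in the following procedure have modulus at most $n^D$, with $D=D(d,r)$.

1. Compute $\nu$, $\mu$ and $\iota$ by Lemma 1.
2. From the address $\sum_i\mu_iK^{i-1}\in[K^d]$, obtain the type number and the coefficients of $p_{m\mu}(m\mu+\cdot)$. This takes a bounded number of applications of Lemma 2, whose hypothesis holds by the choice of $K$.
3. From the type number and $\iota$, obtain the coefficients of $(p_\nu-p_{m\mu})(m\mu+\cdot)$ by (2.1). Adding gives those of $p_\nu(m\mu+\cdot)$.
4. Multiply these coefficients by the corresponding monomials in the integer vector $k-Qm\mu$, using Lemma 1. A fixed linear combination of the products equals $F(k)$.

This proves the claim.

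Suppose now that $x\in\mathbf I^d$ and $\max_i|k_i-NQx_i|\le2$. Then $k/Q\in J_\nu$ and $Nx\in J_\nu^*$. On $J_\nu^*$ the polynomial $p_\nu$ is bounded by $CN^r$, and hence so is its gradient. With (3.4), this gives
$$|F(k)-f(x)|\le C\varepsilon. \tag{3.6}$$

*Step 4: shifted grids.* Let $R=\lceil4d(1+\|\sigma\|)\rceil$. Call $\kappa\in[R]$ *good* for $x\in\mathbf I^d$ if all the numbers
$$(NQ-1)x_i+\kappa/R\qquad(1\le i\le d)$$
are at distance at least $1/(2R)$ from $\mathbf Z$. Each coordinate excludes at most one $\kappa$, so at most $d$ indices are not good.

The integer parts of these numbers form a vector $k\in[NQ]^d$ to which (3.6) applies. By Lemma 1 and Step 3, there are networks $V_\kappa$ of size at most $Cn$ and depth at most $CL$ such that
$$|V_\kappa(x)-f(x)|\le\eta:=C_2\varepsilon\quad\text{whenever }\kappa\text{ is good for }x.$$
We need no information on $V_\kappa(x)$ for the other indices. Place these networks side by side, padding them to equal depth with identity units.

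*Step 5: a uniform approximant.* Define
$$\chi(x,t)=\sigma\Bigl(\lambda\Bigl(\frac1R\sum_{\kappa\in[R]}\sigma\bigl(\lambda(V_\kappa(x)-t)\bigr)-\frac12\Bigr)\Bigr).$$
On the set where $|f(x)-t|\ge2\eta$, each good term of the average tends uniformly to $H(f(x)-t)$ as $\lambda\to\infty$. The other terms move the average away from that value by at most $d(1+\|\sigma\|)/R\le1/4$. We can thus fix $\lambda$ so that
$$|\chi(x,t)-H(f(x)-t)|\le\begin{cases}1/n,&|f(x)-t|\ge2\eta,\\ 1+\|\sigma\|,&\text{otherwise.}\end{cases} \tag{3.7}$$

Suppose that a function $u$ with $\|u-f\|\le\Delta$, $\Delta>0$, has already been computed. Put
$$t_j(x)=u(x)-\Delta+\frac{2\Delta j}n,\qquad u^+(x)=u(x)-\Delta+\frac{2\Delta}n\sum_{j=1}^n\chi(x,t_j(x)).$$
If $\chi(x,t_j)$ were replaced by $H(f(x)-t_j)$, the result would lie within $2\Delta/n$ of $f(x)$. At most $2\eta n/\Delta+1$ indices satisfy $|f(x)-t_j|<2\eta$. So (3.7) yields
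$$\|u^+-f\|\le\frac{4\Delta}n+(1+\|\sigma\|)\Bigl(4\eta+\frac{2\Delta}n\Bigr)\le C_3\Bigl(\frac\Delta n+\eta\Bigr).$$

Passing from $u$ to $u^+$, while carrying the values $V_\kappa(x)$, costs two layers and $O(n)$ units. Start from $u=0$, $\Delta=1$, and perform $3r$ rounds. The final error is at most $C(n^{-3r}+\eta)$. By (3.5), this proves (3.3).

*Step 6: conclusion.* Let $L_0\le L\le n$, with $L_0$ large enough. For (a), apply (3.3) to $n'=\lfloor n/C_0\rfloor$ and $L'=\lfloor L/C_0\rfloor$. Since $n'/L'\ge\max\{1,n/(2L)\}$, we have $\log(2n'/L')\ge\frac12\log(2n/L)$. Thus $h_{n',L'}\le Ch_{n,L}$, and (3.1) follows. For (b), take $L'=1$.

When $r=1$, apply the result to $f-f(0)$ and use $\|f-f(0)\|\le Ch^{-1}\omega(f,h)$ for $0<h\le1$. ∎

We turn to optimality. For $0<s\le r$ let
$$\mathcal H^s_r=\{f\in C(\mathbf I^d):\ \|f\|\le1,\ \ \omega_r(f,t)\le t^s\text{ for all }t>0\},$$
and put $\mathcal E_{n,L}=\sup_{f\in\mathcal H^s_r}E_{n,L}(f)$. Below, "piecewise" refers to a partition of $\mathbf R$ into finitely many intervals, possibly single points. The function $\sigma$ need not be continuous, bounded or sigmoidal.

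**Theorem 2.** *Let $0<s\le r$ and $1\le L\le n$. With a constant $c>0$ depending only on $d$, $r$, $s$ and $\sigma$:*

*(a) if $\sigma$ is piecewise linear, then $\mathcal E_{n,L}\ge c\,h_{n,L}^s$;*

*(b) if $\sigma$ is piecewise rational, then $\mathcal E_{n,L}\ge c\,n^{-3s/d}$;*

*(c) if $\sigma$ is piecewise constant, then $\mathcal E_{n,L}\ge c\,(n^2\log2n)^{-s/d}$.*

*Parts (b) and (c) remain true for networks of $n$ units with arbitrary acyclic connections.*

Parts (b) and (c) follow from the known counting arguments of [23] and [24], which we include for completeness. Part (a) needs a finer count. We use four published facts.

- **Warren's bound**, in the form given in [23]. If $k\ge W$, then $k$ polynomials of degree at most $D$ in $W$ variables produce at most $(8eDk/W)^W$ sign vectors in $\{-1,0,1\}^k$.
- **Milnor's bound** [25]. The common zero set in $\mathbf R^W$ of polynomials of degree at most $D$ has at most $(2D)^W$ connected components.
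- **Forster's theorem** [26]. A real matrix indexed by the subsets $S,S'$ of a $v$-element set, whose entries have the strict signs $(-1)^{|S\cap S'|}$, has rank at least $2^{v/2}$.
- **Sauer's lemma** [27]. If $k\ge V$ and a subset of $\{0,1\}^k$ takes all patterns on no set of more than $V$ coordinates, then it has at most $(ek/V)^V$ elements.

**Proof.** Say that $m$ points are *shattered* if the functions $H\circ\mathcal N$, with $\mathcal N$ in the class considered, take all $2^m$ patterns on them.

Choose a smooth $\psi$ supported in $(0,1)^d$ that equals $1$ at the centre. For small $c>0$, all the functions
$$f=cN^{-s}\sum_{\nu\in[N]^d}\pm\,\psi(N\cdot-\nu)$$
belong to $\mathcal H^s_r$, because $\omega_r(f,t)\le CcN^{-s}\min\{1,Nt\}^r$. If $\mathcal E_{n,L}<cN^{-s}$, the $N^d$ centres are therefore shattered. So it suffices to show that a shattered set has, in the three cases respectively,
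$$m\le Cn^2L\log(2n/L),\qquad m\le Cn^3,\qquad m\le Cn^2\log2n. \tag{3.8}$$

The piece of $\sigma$ containing a number $t$ is determined by the *tests* $t-\tau\ge0$ and $\tau-t\ge0$ at the breakpoints $\tau$. Let $q\ge1$ bound their number. At the output there is one further test, $\mathcal N(x)\ge0$.

*Proof of (a).* There are at most $4^n$ choices of the widths and of the kinds of the units. Fix one, with depth $\ell\le L$, and put $n_0=d$ and $n_{\ell+1}=1$. The map $A_i$ has $W_i=(n_{i-1}+1)n_i$ parameters, so
$$\sum_i\sqrt{W_i}\le Cn,\qquad W:=\sum_iW_i\le Cn^2.$$

Call a polynomial on $\mathbf R^W$ *multiaffine* if it has degree at most one in the parameters of each $A_i$. For a fixed input, once the outcomes of the tests in earlier layers are known, each test in the next layer reads $P(\theta)\ge0$. Here $\theta$ is the parameter vector, and $P$ is a multiaffine polynomial determined by those outcomes. The *record* of $\theta$ on a set of inputs is the list of all test outcomes, ordered by layer.

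*First, we count the records on $O(n^2)$ inputs.* Suppose that the tests given by multiaffine polynomials $P_1,\dots,P_v$ take all $2^v$ patterns. Choose $\theta_{S'}$ at which exactly the tests in $S'$ fail. After adding a small positive constant to each $P_j$, we may assume that all signs at these points are strict.

Forster's theorem applies to the matrix $\bigl(\prod_{j\in S}P_j(\theta_{S'})\bigr)_{S,S'}$. The products have degree at most $v$ in each group of parameters, and the dimension of the space of such polynomials bounds the rank. Hence
$$2^{v/2}\le\prod_i\binom{v+W_i}{v}\le\exp\Bigl(2\sqrt v\sum_i\sqrt{W_i}\Bigr).$$
The last inequality uses $\binom{a+b}a=\sum_k\binom ak\binom bk\le\sum_k(ab)^k/k!^2\le e^{2\sqrt{ab}}$. It follows that $v\le Cn^2$.

Fix an integer $V$ of order $n^2$ that exceeds this bound, $W$ and $n$. On $V$ inputs, layer $i$ makes at most $qVn_i$ tests. Applying Sauer's lemma layer by layer, the number of records on these inputs is at most
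$$\Pi^V,\qquad\text{where }\Pi:=\prod_{i=1}^{\ell+1}(eqn_i). \tag{3.9}$$

*Next, we reduce $m\ge V$ inputs to $V$ inputs.* (If $m<V$, there is nothing to prove.) Let $\Theta$ contain one parameter vector for each record on the $m$ inputs. Let $\mathcal P_\theta$ be the set of polynomials tested in the record of $\theta$. For each $P$ in the finite set $\bigcup_{\theta\in\Theta}\mathcal P_\theta$, put $\tilde P=P+\delta_P$. Choose the numbers $\delta_P>0$ so that:

- for $\theta\in\Theta$, the value $\tilde P(\theta)$ is positive if $P(\theta)\ge0$ and negative otherwise;
- no $W+1$ of the polynomials $\tilde P$ have a common zero.

The first condition holds for all small $\delta_P$. The second holds for almost all choices, because a polynomial image of $\mathbf R^W$ in $\mathbf R^{W+1}$ has measure zero.

For $\theta\in\Theta$ consider the nonempty closed set
$$\Omega_\theta=\{z\in\mathbf R^W:\ \tilde P(z)\tilde P(\theta)\ge0\text{ for all }P\in\mathcal P_\theta\}.$$
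Choose $z\in\Omega_\theta$ for which $\mathcal A=\{P\in\mathcal P_\theta:\tilde P(z)=0\}$ is as large as possible. Then $|\mathcal A|\le W$. Let $Y$ be the component containing $z$ of the common zero set of the $\tilde P$, $P\in\mathcal A$. If $\mathcal A$ is empty, $Y=\mathbf R^W$.

By maximality, no $\tilde P$ with $P\in\mathcal P_\theta\setminus\mathcal A$ vanishes at a point of $Y\cap\Omega_\theta$. This set is therefore both open and closed in $Y$, and so equals $Y$. Consequently, each such $\tilde P$ has the sign of $\tilde P(\theta)$ throughout $Y$.

The record of $\theta$ is determined by $\mathcal A$, $Y$ and the signs of $\tilde P(\theta)$ for $P\in\mathcal A$. Indeed, two different records test the same polynomial at their first disagreement, and these data fix the outcome of that test.

The members of $\mathcal A$ all occur in the record of $\theta$ on some $V$ of the inputs. So $\mathcal A$ can be specified by choosing these inputs, their record, and at most $V$ of the at most $qV(n+1)$ polynomials in that record. By (3.9), the number of possible sets $\mathcal A$ is at most
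$$(em/V)^V\,\Pi^V\,(eq(n+1))^V.$$
All degrees are at most $n+1$, so Milnor's bound leaves at most $(2n+2)^V$ choices for $Y$. There are at most $2^V$ choices of signs.

Sum over the at most $4^n$ architectures, and let $\Pi_*$ be the largest value of $\Pi$. Shattering implies
$$2^{m/V}\le Cn^2\,\Pi_*\,m/V,\qquad\text{and hence}\qquad m\le CV\log(2n\Pi_*).$$
By the arithmetic–geometric mean inequality and the monotonicity of $\ell\log(en/\ell)$ on $(0,n]$, we have $\log\Pi_*\le CL\log(2n/L)$. Together with (2.2), this gives the first bound in (3.8).

*Proof of (b).* Eliminate the identity units, and order the others so that each receives only the input and the values of earlier units. All the networks then belong to one family with $W\le(n+1)(n+d+1)$ parameters. We may assume $m\ge(n+1)(n+d+1)$.

Fix an input and a piece of $\sigma$ for each unit. Suppose that the first $i$ unit values are rational functions of the parameters with a common denominator, all degrees being at most $D_i$. The next argument has the same denominator and a numerator of degree at most $D_i+1$. Substituting it into a rational piece and passing to a new common denominator gives $D_{i+1}\le C(D_i+1)$.

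There are at most $C^n$ choices of pieces. Thus, for each input, the signs of at most $C^n$ polynomials of degree at most $C^n$ determine all the tests. Warren's bound gives $2^m\le(C^nm)^W$, so $m\le Cn^3$.

*Proof of (c).* Use the same family. Once the earlier tests are decided, the values of the earlier units are known constants. The tests at the next unit, or at the output, are then affine in at most $n+d+1$ parameters. Warren's bound gives $2^m\le(Cm)^{(n+1)(n+d+1)}$, so $m\le Cn^2\log2n$. ∎

**Corollary.** *Let $0<s\le r$. There is a constant $L_1$, depending only on $d$, $r$ and $\sigma$, such that the following hold for $L_1\le L\le n$.*

1. *If $\sigma$ is bounded, sigmoidal and piecewise rational, then*
$$\mathcal E_{n,n}\asymp\begin{cases}(n^2\log n)^{-s/d},&\sigma\text{ piecewise constant},\\ n^{-3s/d},&\text{otherwise.}\end{cases}$$
2. *If $\sigma$ is continuous and sigmoidal and has a finite nonzero derivative at some point, then Theorem 1(a) holds for networks without identity units.*
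3. *For networks all of whose units apply the ramp $\min\{1,t_+\}$, or all of whose units apply the ReLU $t_+$,*
$$\mathcal E_{n,L}\asymp\bigl(n^2L\log(2n/L)\bigr)^{-s/d}.$$

**Proof.** A piecewise rational function that is not piecewise constant satisfies (C). So the first assertion follows from Theorems 1 and 2.

For the second, let $\sigma'(t_0)\ne0$ and replace each identity unit by
$$t\longmapsto\frac{\sigma(t_0+\delta t)-\sigma(t_0)}{\delta\sigma'(t_0)}.$$
As $\delta\to0$, this converges to $t$ locally uniformly. Since $\sigma$ is continuous, the modified network converges uniformly on $\mathbf I^d$ to the original one.

The third assertion for the ramp follows from the second and Theorem 2(a). The ramp equals $t_+-(t-1)_+$, so the upper bound for size $\lfloor n/2\rfloor$ and depth $\lfloor L/2\rfloor$ passes to ReLU networks of size $n$. Theorem 2(a) again gives the lower bound. ∎

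**Remark.** Some change to the architecture of [4] is necessary for these rates. Suppose that $\sigma$ is piecewise linear and that $n$ neurons are applied to one scalar function of $x$, fixed independently of $f$. The output is a function of that scalar with $O(n)$ linear pieces, so only $O(n)$ points can be shattered. By the first part of the proof of Theorem 2, the scale in (1.2) cannot then be improved.

## 4. Numerical examples

We illustrate the reading map (2.3) by two exact calculations. In both, $w=2$ and $[\alpha,\beta]=[0,1]$. A point of $[0,1]$ carries the digit $0$, and a point of $[2,3]$ carries the digit $1$.

First take $\sigma(t)=\frac12+\frac{t}{2(1+|t|)}$, for which $\rho(t)=2t/(1+t)$ on $[0,1]$. The orbit
$$\frac{265}{129}\longmapsto\frac7{17}\longmapsto\frac73\longmapsto2$$
shows that the number $265/129$ stores the digits $1,0,1,1$. By the Corollary, the exact order for this activation is $n^{-3s/d}$.

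Next take the Cantor function, extended by $0$ and $1$ outside $[0,1]$. Here $\rho=\sigma$, $\sigma(25/36)=7/12$ and $\sigma(1/3)=1/2$. The orbit
$$\frac{25}{36}\longmapsto\frac73\longmapsto2$$
yields the digits $0,1,1$. Inequality (3.2) applies to this activation, although its derivative vanishes almost everywhere.

## 5. Conclusion

For bounded sigmoidal functions satisfying (C), networks (1.1) of size $n$ and depth $L$, with $L_0\le L\le n$, obey Jackson-type inequalities of every order at the scale $(n^2L\log(2n/L))^{-1/d}$. With free depth, this replaces the scale $n^{-1/d}$ of [4] by $n^{-3/d}$. The dependence on both size and depth is exact for piecewise linear activations, and the exponent $3/d$ is exact for piecewise rational ones. We have not determined the least possible $L_0$, and for the logistic function we have proved only the upper bound.
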